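# Minimax Regret for Linear Contextual Bandits When the Adversary Sees Rewards Through a Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits whose menus are chosen by an adaptive adversary. The adversary knows the parameter and the past actions, but it sees each reward $Y$ only through a signal $S$ drawn from a memoryless channel. Let $d$ be the dimension, $K$ the menu size, $T$ the horizon, and $D=\min\{K,d\}$. When $S=Y$, Jin (2026) showed that the minimax regret is $\widetilde\Theta(D^{1/4}\sqrt{dT})$. For an arbitrary channel and long horizons, we prove that it is $\widetilde\Theta(\sqrt{\Lambda dT})$, where
$$
\frac1\Lambda=\inf_{\mu,f}\left\{\mathbb E\big(\mathbb E[f(S)\mid Y]-(Y-\mu)\big)^2+\sqrt{\mathbb E f(S)^2/D}\right\},\qquad Y\sim\mathcal N(\mu,1).
$$
The adversary therefore needs a nearly unbiased reconstruction of the reward, although that reconstruction may be very noisy.

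Rounding rewards down to integers removes the entire factor $D^{1/4}$, while unbiased random rounding removes none of it. Revealing the sign of the reward is harmless, but adding noise before taking the sign can raise the regret by a factor $D^{1/5}$. For these channels, our bounds hold once $T$ exceeds a fixed polynomial in $d$.

## 1 Introduction

Linear contextual bandits model repeated choices among options described by features. In each of $T$ rounds, a learner picks one of $K$ vectors in $\mathbb R^d$ and receives a noisy linear reward. Its regret is measured against the best vector in each menu.

The optimal regret is known for two ways of producing the menus. If they are *oblivious*, it is $\widetilde\Theta(\sqrt{dT})$ [2, 3]. If they are *adaptive*, and may depend on the parameter and the whole history, Jin [10] proved that it is $\widetilde\Theta(D^{1/4}\sqrt{dT})$ with $D=\min\{K,d\}$. Throughout, tildes hide logarithms of $K$ and $T$.

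Jin's adversary computes the learner's posterior mean, and it uses the exact rewards to do so. A system that supplies menus often has less information. It may receive a sample of the logs, a rounded rating, or one bit per round. This suggests the following question:

> What must an adaptive adversary see of the rewards in order to increase the regret, and by how much can it then do so?

For a general signal, the results above leave the whole range between $\sqrt{dT}$ and $D^{1/4}\sqrt{dT}$ open. Our answer has three parts.

1. **Lower bound (Theorem 1).** Suppose the reward can be reconstructed from the signal with mean squared bias $1/A$ and standard deviation $\sqrt D/A$. Then the adversary can force regret $\Omega(\sqrt{AdT})$.

2. **Upper bound (Theorem 2).** Suppose the mean reward has a locally unbiased estimate of variance $A$, whose conditional expectation given the signal has variance $A^2/D$. Then the learner can guarantee regret $\widetilde O(\sqrt{AdT})$.

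3. **The bounds match (Theorem 4).** These two conditions are dual. For every channel they meet, up to a constant, at a single value $A=\Lambda$.

Table 1 evaluates the answer for several channels.

**Table 1.** Minimax regret divided by $\sqrt{dT}$, up to logarithms. Here $\zeta\sim\mathcal N(0,1)$ is independent of $Y$. The last six rows hold for $T\ge d^C$.

| Source | Signal seen by the adversary | Factor |
|---|---|---|
| [2, 3] | oblivious menus | $1$ |
| [10] | $Y$ | $D^{1/4}$ |
| Theorem 4 | any memoryless channel | $\sqrt\Lambda$ |
| Corollary 5 | $Y+\tau\zeta$ | $(1+D/(1+\tau^2))^{1/4}$ |
| Corollary 5 | $Y$ with probability $p$, otherwise a blank | $(1+pD)^{1/4}$ |
| Corollary 5 | $Y$ rounded down to $h\mathbb Z$, $h\le1$ | $\min\{1/h,\ D^{1/4}\}$ |
| Corollary 5 | unbiased random rounding to $h\mathbb Z$, $h\le 1$ | $D^{1/4}$ |
| Corollary 5 | $\operatorname{sign}(Y)$ | $1$ |
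| Corollary 5 | $\operatorname{sign}(Y+\tau\zeta)$, $\tau\ge1$ | $1+\min\{\tau^2,\ D^{1/4}/\sqrt\tau\}$ |

## 2 Problem Setting

Let $d,K\ge2$ and $I=[-1/2,1/2]$. The learner does not know the parameter $\theta\in B_2^d$. Both players know the channel $W$, a Markov kernel from $\mathbb R$ to a standard Borel space. Round $t$ proceeds as follows.

1. The adversary displays $x_{t,1},\dots,x_{t,K}\in B_2^d$ with means $\mu_{t,i}=x_{t,i}^\top\theta\in I$. It may use $\theta$, its own randomness, and all earlier menus, actions and signals.
2. The learner chooses $A_t\in[K]$ and observes $Y_t=x_t^\top\theta+\varepsilon_t$. Here $x_t=x_{t,A_t}$, and $\varepsilon_t\sim\mathcal N(0,1)$ is fresh noise.
3. The adversary receives $S_t\sim W(\cdot\mid Y_t)$, which is not shown to the learner.

A channel may behave differently at different means, so their range is part of the problem. The regret is $R_T=\sum_t(\max_i\mu_{t,i}-\mu_{t,A_t})$. We write $\mathfrak R_T(d,K,W)$ for the infimum over learners of the supremum of $\mathbb E R_T$ over parameters and adversaries. The letters $c$ and $C$ denote positive universal constants.

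Our bounds depend on a single use of the channel. Under $\mathbb E_\mu$, let $Y\sim\mathcal N(\mu,1)$, $S\sim W(\cdot\mid Y)$ and $\varepsilon=Y-\mu$. Let $\|\cdot\|_\mu$ be the corresponding $L^2$ norm.

A *decoder* at $\mu$ is a square-integrable function $f(S)$. A *score* at $\mu$ is a square-integrable function $\psi(Y)$ with $\mathbb E_\mu[\psi\varepsilon]=1$. Their costs are
$$
\mathcal B_\mu(f)=\big\|\mathbb E[f\mid Y]-\varepsilon\big\|_\mu^2+\frac{\|f\|_\mu}{\sqrt D},
\qquad
\mathcal C_\mu(\psi)=\|\psi\|_\mu^2+\sqrt D\,\big\|\mathbb E_\mu[\psi\mid S]\big\|_\mu .
$$
Define
$$
\Lambda=\Lambda(W,D)=\sup_{\mu\in I}\ \sup_f\ \frac1{\mathcal B_\mu(f)} .
$$

We will often move between nearby means. The $\chi^2$ divergence between $\mathcal N(\mu',1)$ and $\mathcal N(\mu,1)$ is $e^{(\mu'-\mu)^2}-1$. By Cauchy–Schwarz, every function $X$ of $(Y,S)$ therefore satisfies
$$
|\mathbb E_{\mu'}X-\mathbb E_\mu X|\le2|\mu'-\mu|\,\|X\|_\mu\qquad\text{if }|\mu'-\mu|\le1.\tag{2.1}
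$$

## 3 High Level Ideas

This section is informal. The proofs are in Appendices B–F.

### 3.1 Lower Bound

Following [10], the adversary works in blocks. In each block it hides, among decoys, one action that is correlated with the learner's current estimation error. If it can do this $B$ times in every direction, the regret is of order $\sqrt{BdT}$.

Our adversary estimates the learner's error by substituting $f(S_t)$ for each centered reward. The substitution introduces two kinds of error.

The *random* error $f(S)-\mathbb E[f\mid Y]$ is unknown to the learner. It only dilutes the planted direction, and about $\sqrt D/\|f\|_\mu$ blocks remain possible.

The *systematic* error $\mathbb E[f\mid Y]-\varepsilon$ is a function of the learner's own data. The learner can compute the trace it leaves in the hidden action and search the menu for that trace. This search fails as long as $B$ times the mean squared bias is small.

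The two restrictions together allow $B\asymp1/\mathcal B_\mu(f)$.

### 3.2 Upper Bound

Given a rough estimate $a$ of the current mean, the learner replaces $Y$ by $a+\psi_a(Y)$, where $\psi_a$ is a score of cost $A$. The new noise has variance about $A$. Its *exposed* part, meaning its conditional expectation given the signal, has variance only about $A^2/D$.

Jin's algorithm guesses a short list of repairs that makes a ridge predictor accurate. With repairs of size about $\sqrt A$, the exposed noise calls for about $dA/D$ of them. A master algorithm can guess that many at cost $\widetilde O(\sqrt{DT\cdot dA/D})=\widetilde O(\sqrt{AdT})$.

The remaining *hidden* noise can still leak through the learner's actions. We therefore split the data into folds and use each fold only to repair its disagreement with the preceding one. A fold then influences the actions only through a list of repairs. A short list permits little overfitting, so the next list is shorter still. After logarithmically many folds, only the exposed noise is left for the master to handle.

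## 4 Lower Bound

**Theorem 1.** *Let $A,H\ge1$. Suppose that some $\mu\in I$ has a decoder with $\mathcal B_\mu(f)\le1/A$ and $\mathbb E_\mu f^4\le H^4$. If $T\ge(dH)^C$, then*
$$
\mathfrak R_T(d,K,W)\ge c\sqrt{AdT}.
$$

The proof is in Appendix B. **Comparison with previous work:** When $S=Y$, the decoder $f=\varepsilon$ gives the rate $D^{1/4}\sqrt{dT}$ of [10]. Theorem 1 gives the same rate from any unbiased reconstruction with bounded fourth moment. It also gives a polynomial loss from reconstructions with variance as large as $D^{0.99}$.

## 5 Algorithm

### 5.1 A Cascade of Repairs

The algorithm takes $A\ge1$ and a score $\psi_a$ for each point $a$ of the grid $I\cap T^{-1}\mathbb Z$. For some $H\ge1$, these satisfy
$$
\mathbb E_a\psi_a=0,\qquad|\psi_a|\le H,\qquad\mathcal C_a(\psi_a)\le A.\tag{5.1}
$$
Set $D_+=\min\{K,d+1\}$ and
$$
L=\lceil\log_2T\rceil,\quad N=\lceil T^{1/20}\rceil,\quad\lambda^2=128A\log(4KTL),\quad
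\eta=\min\left\{\frac1{16D_+},\sqrt{\frac{Ad\log(4KT)}{D^2T}}\right\}.
$$

**Regressions.** We maintain ridge regressions $j=0,\dots,L$, with statistics $V_j=I_d+\sum\tilde x\tilde x^\top$ and $b_j=\sum\tilde x\tilde y$. The sums run over the rows $(\tilde x,\tilde y)$ given to regression $j$ so far. Regression $0$ is the *pilot*, and the others are *folds*. The width of an action is $w_{t,i}=\max_{j\in[L]}\|x_{t,i}\|_{V_j^{-1}}$.

**Repairs.** A repair $(t,i,s)$ with $s\in\{\pm1\}$ adds $\lambda s\,x_{t,i}/w_{t,i}$ to an offset vector. It does nothing if $x_{t,i}=0$. Each *level* $j\in[L-1]$ has an offset $c_j$, initially zero. Define
$$
\Delta_j=V_j^{-1}(b_j-c_j)-V_{j+1}^{-1}(b_{j+1}+c_j),\qquad
v=V_1^{-1}b_1-\sum_{j<L}(V_j^{-1}+V_{j+1}^{-1})c_j.\tag{5.2}
$$

**Experts.** An expert $e$ is a list of at most $N$ repairs, and its initial weight is $\pi_e=\frac12(4KT)^{-|e|}$. These weights sum to at most one. The expert applies its repairs, in the rounds they name, to its own offset $c_e$. It recommends
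$$
a_{t,e}\in\arg\max_i\ \big\{x_{t,i}^\top(v-V_L^{-1}c_e)+2L\lambda w_{t,i}\big\}.\tag{5.3}
$$

**The master.** We use the geometric master of [10]. Let $\bar w_{t,i}=\min\{1,2L\lambda w_{t,i}\}$ and $\bar x_{t,i}=(x_{t,i},\,2\bar w_{t,i}-1)$. Let $\nu_t$ be a design on these vectors with all leverages at most $2D_+$ [10, Lemma 15]. Let $p_t^0$ be the law of the recommendation of an expert drawn in proportion to its weight. With $\gamma=8D_+\eta$, put
$$
p_t=(1-\gamma)p_t^0+\gamma\nu_t,\qquad\Gamma_t=\sum_ip_{t,i}\bar x_{t,i}\bar x_{t,i}^\top.
$$
Given feedback $Z_t$, the master multiplies the weight of $e$ by $\exp(\eta\tilde g_t(a_{t,e}))$, where
$$
\tilde g_t(i)=\bar x_{t,i}^\top\Gamma_t^\dagger\bar x_{t,A_t}Z_t+2\eta\,\bar x_{t,i}^\top\Gamma_t^\dagger\bar x_{t,i}.
$$

**Algorithm 1 (Cascade-Geo).** Ties go to the smallest index. In round $t$:

1. For each $j<L$, while some $i$ has $|x_{t,i}^\top\Delta_j|>2\lambda w_{t,i}$, apply the repair $(t,i,\operatorname{sign}(x_{t,i}^\top\Delta_j))$ to $c_j$.
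2. Compute the recommendations (5.3). Draw $A_t\sim p_t$ and an independent fair coin $\chi_t\in\{0,1\}$, and observe $Y_t$.
3. Update the master with $Z_t=(2\chi_tY_t+2\bar w_{t,A_t}-1)/4$.
4. If $\chi_t=1$ or $\|x_t\|_{V_0^{-1}}>T^{-1/3}$, the round is *public*. Give the row $(x_t,Y_t)$ to the pilot, and give the row $(x_t,Y_t)/\sqrt d$ to every fold.
5. Otherwise the round is *private*. Let $a$ be the grid point nearest to $x_t^\top V_0^{-1}b_0$. Give the row $(x_t,\ a+\psi_a(Y_t))$ to the fold that attains $w_{t,A_t}$.

**Theorem 2.** *Let $A,H\ge1$. Suppose that every $\mu\in I$ has a score with $\mathcal C_\mu(\psi)\le A$ and $\mathbb E_\mu\psi^4\le H^4$. If $T\ge(dH)^C$, then Algorithm 1, run with parameter $6A$ and suitably clipped scores, satisfies*
$$
\mathbb E R_T\le C\sqrt{AdT\log(KT)}\,\log^2T.
$$

The proof is in Appendix D. **Comparison with previous work:** The score $\psi=\varepsilon$ always has cost at most $1+\sqrt D$, which recovers the rate of [10] up to logarithms. A score of cost $A$ improves on that rate by a factor $D^{1/4}/\sqrt A$.

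### 5.2 Matching the Two Bounds

**Lemma 3 (Duality).** *At every $\mu\in I$, every decoder and score satisfy $\mathcal B_\mu(f)\,\mathcal C_\mu(\psi)\ge1/3$, and some score satisfies $\mathcal C_\mu(\psi)\le5\Lambda$. Moreover, $1\le\Lambda\le6\sqrt D$.*

**Theorem 4 (Minimax regret).** *For every $W$, $d$ and $K$ there is a finite $T_0$ such that, for all $T\ge T_0$,*
$$
c\sqrt{\Lambda dT}\ \le\ \mathfrak R_T(d,K,W)\ \le\ C\sqrt{\Lambda dT\log(KT)}\,\log^2T.
$$
*If $W$ has finitely many outputs, each of probability at least $p$ under every $\mu\in I$, one can take $T_0=(d/p)^C$.*

**Corollary 5.** *The last six rows of Table 1 hold with $T_0=d^C$, uniformly in their parameters. The same threshold works for every deterministic channel, and for such a channel*
$$
\Lambda\asymp\min\{\sqrt D,\ 1/\iota\},\qquad\iota=\inf_{\mu\in I}\mathbb E_\mu\operatorname{Var}_\mu(Y\mid S).
$$

The proofs are in Appendix F. The last row of the table is not monotone in $\tau$. It is of order $1$ at $\tau=1$, rises to $D^{1/5}$ at $\tau=D^{1/10}$, and returns to order $1$ at $\tau=\sqrt D$. Noise before the threshold makes $\mathbb E[S\mid Y]$ more nearly linear in $Y$. At first, the adversary gains more from this reduction in bias than it loses in variance.

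## 6 Conclusion and Open Problems

Up to logarithms, the cost of adaptive menus is determined by a bias–variance problem for one use of the channel. To keep the oblivious rate, it suffices that every reconstruction of the reward has either constant bias or variance of order $D$.

The main limitation is the horizon. We have not optimized the exponent in $T\ge d^C$, whereas [10] needs only $T\ge d^2$ for exact rewards. For a general channel we have no explicit bound on $T_0$, and a very large $T_0$ would let the logarithms in Theorem 4 exceed $\sqrt\Lambda$. Finding the rate at all horizons remains open, as does the case of channels with memory. Algorithm 1 also enumerates its experts and does not run in polynomial time.

## A Related Work

**Adaptive features.** The closest work is [10], which improved the bounds $\widetilde O(d\sqrt T)$ of [1] and $\widetilde O(\sqrt{dKT})$ of [7]. From it we take the hidden action correlated with the estimation error, the repair step, the experts that guess repairs, and the master. The master in turn builds on [17]. Lower bounds for confidence intervals under adaptive designs appear in [9, 11, 12]. Those designs, like the adversary of [10], use the exact responses.

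**Adaptive data analysis.** Consulting protected data only to correct a public predictor is the principle behind [8, 15] and the reusable holdout [5]. Bounding overfitting by description length is due to [5], and bounds in expectation appear in [16]. Neel and Roth [14] use differential privacy to reduce the bias of data gathered by bandit algorithms. In these works, the algorithm controls what is released about the protected data. Here every observation also leaks through a channel that the learner cannot change.

**Conditional inference.** For a deterministic channel, our score is a conditional score [13]. It uses the information left after conditioning on the signal, as in selective inference [6]. Expanding around a pilot estimate is the classical one-step construction.

## B Proof of the Lower Bound

In all the appendices, the assumption $T\ge(dH)^C$ ensures that any fixed polynomial in $d$, $H$ and $\log T$ is smaller than any fixed positive power of $T$. Notation introduced in Appendices B and C is local to them.

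### B.1 Key Technical Lemmas

Assume for now that $A$ exceeds a large universal constant. Set
$$
k=\min\{K,d-1\},\qquad B=\lfloor A/10\rfloor,\qquad F=k/B^2 .
$$

**Lemma 6 (A bounded decoder).** *We have $F\ge1$. There are a mean $\mu$ with $|\mu|\le\frac12-T^{-1/4}$ and a function $f$ with $|f|\le H':=2dH^2$ such that $\beta(y)=\mathbb E[f(S)\mid Y=y]-(y-\mu)$ satisfies*
$$
\mathbb E_\mu f^2\le F,\qquad\mathbb E_\mu\beta=0,\qquad\mathbb E_{\mu'}\beta^2\le1/B\ \text{ whenever }|\mu'-\mu|\le T^{-1/4}.
$$

Fix this $\mu$ and $f$, and let $\bar v=\mathbb E_\mu\operatorname{Var}(f\mid Y)\le F$. We describe a game in $\mathbb R^k$ in which a unit vector $u$ has mean reward $\mu+u^\top\vartheta$. Put
$$
r=\Big\lfloor\frac T{dB}\Big\rfloor,\qquad\sigma^2=\frac B{3rk},\qquad\Delta=\frac1{100\sqrt r},\qquad\delta=\frac\Delta{\sqrt k}.
$$
Since $k\ge B^2$, we have $\delta\le\sigma\le60\Delta/\sqrt B$. Define a positive semidefinite $B\times B$ matrix by
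$$
\Sigma_{bb'}=\delta^2\big[\sigma^{-2}+(\min\{b,b'\}-1)\,r(1+2F)\big].
$$
Because $\sigma^{-2}=3BrF$, its trace is at most $2B\delta^2/\sigma^2=6\delta^2rk<1$.

Draw $\vartheta\sim\mathcal N(0,\sigma^2I_k)$. Independently, the adversary draws $(G_1,\dots,G_B)\sim\mathcal N(0,(I_B-\Sigma)\otimes I_k)$. It then plays $B$ blocks of $kr$ rounds. In block $b$ it does the following.

1. It forms
$$
q_b=\delta\Big[(\sigma^{-2}+(b-1)r)\vartheta-\sum_{b'<b}\hat y_{b'}\Big]+G_b.
$$
2. It draws $J$ uniformly from $[k]$ and sets $u_J=q_b/\|q_b\|$. The other $u_i$ form a uniformly random orthonormal basis of $q_b^\perp$.
3. In each round it offers those $u_i$ that have been played fewer than $r$ times in the block. It lists them in index order and repeats the last one to fill the menu.
4. After the block, with $u_{(t)}$ denoting the vector played in round $t$, it computes
$$
\hat y_b=\sum_{t\text{ in block }b}u_{(t)}f(S_t)+\mathcal N\big(0,\,r(2F-\bar v)I_k\big).
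$$

Every basis vector is played exactly $r$ times, so the learner controls only the order.

The *ideal game* replaces step 4 by
$$
\hat y_b=\sum_{t\text{ in block }b}u_{(t)}\big(Y_t-\mu+\beta(Y_t)\big)+\zeta_b,\tag{B.1}
$$
with fresh $\zeta_b\sim\mathcal N(0,2rFI_k)$.

Let $\mathsf G=\{\|\vartheta\|\le10\sigma\sqrt k\}$. Then $\mathbb P(\mathsf G)\ge0.99$, and $\|\vartheta\|\le T^{-1/4}/\sqrt d$ on $\mathsf G$.

**Lemma 7 (Gaussian replacement).** *For every $\vartheta$ satisfying $\mathsf G$, the learner's histories in the real and ideal games are within total variation distance $0.1$.*

**Lemma 8 (One block).** *Consider any learner and any block of the ideal game. With probability at least $0.4$, the event $\mathsf G$ holds and the regret in the block is at least $kr\Delta/24$.*

### B.2 Proof of Theorem 1

Suppose first that $A$ is bounded by a constant. Offer $\pm e_i$ for $n=\lfloor T/d\rfloor$ rounds, for each coordinate $i$. Let the coordinates $\theta_i=\pm1/(4\sqrt n)$ have independent uniform signs. The KL divergence between the two signs of a coordinate is $1/8$. By Pinsker's inequality, each round is a mistake with probability at least $3/8$, so the regret is $\Omega(\sqrt{dT})$.

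Now let $A$ be large. Regret is nonnegative, so Lemmas 7 and 8 show that the expected regret of the real game, conditional on $\mathsf G$, is at least
$$
0.3\,Bkr\Delta/24=cBk\sqrt r .
$$

Place $\lfloor(d-1)/k\rfloor\ge d/(4k)$ independent copies of this conditioned game on disjoint sets of the first $d-1$ coordinates. Play them consecutively, and offer only the zero vector in any remaining rounds. The history of earlier copies is independent of the current copy, so the bound applies to each of them.

Let $\vartheta_{\rm all}$ collect their parameters. Take $\theta=(\sqrt2\,\vartheta_{\rm all},\,1/\sqrt2)$, and display $u$ as $(u/\sqrt2,\,\sqrt2\mu)$. Since $\|\vartheta_{\rm all}\|\le T^{-1/4}$, all vectors lie in the unit ball and all means lie in $I$.

Given $\theta$, the adversary uses only actions, signals and independent randomness, so it is admissible. The regret averaged over the prior is at least $c\,dB\sqrt r=\Omega(\sqrt{AdT})$. ∎

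## C Proofs of the Lower Bound Lemmas

### C.1 Proof of Lemma 6

Lemma 3 gives $A\le6\sqrt D$. Since $k\ge D/2$, we get $B^2\le k$.

Let $\mu_0$ and $f_0$ be as in Theorem 1. Clip $f_0$ at $\pm dH^2$ to obtain $f_1$. The fourth-moment bound gives $\|f_0-f_1\|_{\mu_0}\le1/d\le A^{-1/2}$. Hence $\beta_1=\mathbb E[f_1\mid Y]-(Y-\mu_0)$ satisfies $\|\beta_1\|_{\mu_0}^2\le4/A$. Also $\|f_1\|^2_{\mu_0}\le D/A^2$.

Choose $\mu$ in the required range and within $T^{-1/4}$ of $\mu_0$. By (2.1), this changes both second moments by $O(H'^2T^{-1/4})$. They are therefore at most $5/A$ and $2D/A^2\le F$ under $\mu$.

Take $f=f_1-\mathbb E_\mu f_1$, so that $\beta=\beta_1-\mathbb E_\mu\beta_1$. Centering does not increase either moment. A second use of (2.1) gives $\mathbb E_{\mu'}\beta^2\le6/A\le1/B$. ∎

### C.2 Proof of Lemma 7

Condition on everything before block $b$, and on the basis, actions and rewards of that block. The signals of the block have not yet been used, so they are conditionally independent with laws $W(\cdot\mid Y_t)$.

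Express $\hat y_b-\sum_tu_{(t)}\mathbb E[f\mid Y_t]$ in the basis $(u_i)$. Its coordinates are independent in both games.

- In the real game, a coordinate is $\xi_1+\dots+\xi_r+Z$. The $\xi_l$ are independent, centered and bounded by $2H'$. Their variances are $v_l=\operatorname{Var}(f\mid Y=Y_l)$, where $Y_1,\dots,Y_r$ are the rewards of that basis vector. The variable $Z$ is an independent Gaussian of variance $r(2F-\bar v)\ge r$.
- In the ideal game, a coordinate has the law of $\mathcal N(0,r\bar v)+Z$.

For a Borel set $E$, let $h(x)=\mathbb P(x+Z\in E)$. Then $|h''|\le C/r$ and $|h'''|\le Cr^{-3/2}$.

Following Lindeberg, replace the $\xi_l$ one at a time by Gaussians of the same variance. By Taylor's theorem, this changes the expectation of $h$ by at most $CH'^3/\sqrt r$ in total. Changing the variance from $\sum_l v_l$ to $r\bar v$ then costs at most $C|\sum_lv_l-r\bar v|/r$.

Now average over $Y_1,\dots,Y_r$. They are i.i.d. Gaussian with mean within $T^{-1/4}$ of $\mu$, and $0\le v_l\le H'^2$. By (2.1), the expected total variation distance for one coordinate is at most $CH'^3(r^{-1/2}+T^{-1/4})$.

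Coupling the games block by block bounds their distance by $Bk$ times this quantity, which is at most $0.1$. ∎

### C.3 Proof of Lemma 8

**The Gaussian structure.** Take independent vectors $e_{b,l}\sim\mathcal N(0,I_k)$ for $l\in[r]$, and put $o_{b,l}=\vartheta+e_{b,l}$. Let the $l$th play of $u_i$ in block $b$ have reward $\mu+u_i^\top o_{b,l}$. This gives the correct law, because the basis is orthonormal and independent of that block's noise.

By (B.1), $q_b=q_b^\circ-\delta s_b$, where
$$
q_b^\circ=\delta\Big[\frac\vartheta{\sigma^2}-\sum_{b'<b}\Big(\zeta_{b'}+\sum_le_{b',l}\Big)\Big]+G_b,\qquad
s_b=\sum_{t\text{ before block }b}u_{(t)}\beta(Y_t).
$$
The choice of $\Sigma$ makes $q_1^\circ,\dots,q_B^\circ$ independent standard Gaussian vectors. Moreover,
$$
\operatorname{Cov}(q_b^\circ,\vartheta)=\delta I_k,\qquad\operatorname{Cov}(q_b^\circ,o_{b',l})=\delta I_k-\delta I_k=0\quad(b'<b).
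$$

Let $\mathcal H$ be generated by the learner's random seed, the randomness used in step 2 of earlier blocks, the vectors $(q^\circ_{b'},o_{b',l})_{b'<b,\,l\le r}$, and $\vartheta-\delta q_b^\circ$. By joint Gaussianity, $q_b^\circ$ is independent of $\mathcal H$.

By induction over blocks, the learner's earlier history is $\mathcal H$-measurable. Hence so are $s_b$ and
$$
\vartheta^0:=\vartheta-\delta q_b=(\vartheta-\delta q_b^\circ)+\delta^2s_b .
$$
Given $\mathcal H$, we thus have $q_b\sim\mathcal N(-\delta s_b,I_k)$ and $\vartheta=\vartheta^0+\delta q_b$.

**The trace left by the bias.** Fix $\vartheta$ satisfying $\mathsf G$, and split $s_b$ into a martingale and a sum of conditional means. By Lemma 6, the martingale has expected squared norm at most $Bkr/B=kr$.

By (2.1), $|\mathbb E_{\mu+x}\beta|\le2|x|/\sqrt B$. The conditional means of one block sum to $r\sum_iu_i\mathbb E_{\mu+u_i^\top\vartheta}\beta$, whose norm is at most $2r\|\vartheta\|/\sqrt B$. Since $\mathbb E\|\vartheta\|\le\sqrt{B/(3r)}$ and $B\le\sqrt k$, we obtain
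$$
\mathbb E[\|s_b\|\mathbf 1_{\mathsf G}]\le3\sqrt{kr}=0.03/\delta,\qquad\mathbb E[\|\vartheta^0\|\mathbf 1_{\mathsf G}]\le2\sigma\sqrt k.\tag{C.1}
$$

**A reference law.** Given $\mathcal H$, consider the law under which $q_b\sim\mathcal N(0,I_k)$ and the vectors $o_{b,l}$ have mean $\vartheta^0$. Its KL divergence to the actual conditional law is $(\delta^2\|s_b\|^2+r\delta^2k)/2$. The total variation distance is therefore at most $(\delta\|s_b\|+0.01)/2$.

Under the reference law, the basis is Haar distributed for every value of $J$. Hence $J$ is uniform and independent of the basis and the actions. Consider three failure events.

- The vector $u_J$ is exhausted within the first $\lfloor kr/2\rfloor$ rounds. This has probability at most $1/2$.
- We have $\|q_b\|<\sqrt k/2$. By Chebyshev's inequality, this has probability at most $4/k$.
- We have $|u_J^\top\vartheta^0|>\Delta/4$. By Markov's inequality, this has probability at most $4\|\vartheta^0\|/(\Delta\sqrt k)$.

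Transfer these bounds to the ideal game and average over $\mathcal H$. Use (C.1) together with $\mathbb E\min\{1,X\}\le\mathbb E[X\mathbf 1_{\mathsf G}]+0.01$. The probability that $\mathsf G$ holds and no failure occurs is at least $0.46-4/k-8\sigma/\Delta$. This exceeds $0.4$ for large $B$.

On that event, $u_J^\top\vartheta=u_J^\top\vartheta^0+\delta\|q_b\|\ge\Delta/4$, and $u_J$ is available for at least $kr/3$ rounds. In those rounds the learner's values $u_{(t)}^\top\vartheta$ sum to at most $r\sum_i|u_i^\top\vartheta|\le10kr\sigma$. The regret is therefore at least $kr(\Delta/12-10\sigma)$, which is at least $kr\Delta/24$ for large $B$. ∎

## D Proof of the Upper Bound

We first reduce to (5.1). Clip each score at $\pm dH^2$, which changes it by at most $1/d$ in $L^2$. Center it, and rescale it by a factor at most $2$ to restore $\mathbb E_a[\psi\varepsilon]=1$. The result is bounded by $4dH^2$ and has cost at most $4A+2\le6A$. After renaming $A$ and $H$, we may assume (5.1).

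### D.1 Key Technical Lemmas

For the analysis, add a level $L$ with offset $c_L$ and
$$
\Delta_L=V_L^{-1}(b_L-c_L)-\theta.
$$
It follows the repair rule of step 1 but has no effect on the learner.

Call a round *live* if $\|V_0^{-1}b_0-\theta\|_{V_0}\le3\sqrt{d\log T}$ at the start of that round and of all earlier rounds. Order the repairs of levels $1,\dots,L$ by time. A repair is *counted* if it occurs in a live round and is among the first $N$.

Let $n_j$ be the number of counted repairs at level $j$. Let $e^\star$ be the expert formed by the counted repairs at level $L$.

**Lemma 9 (Accuracy).** *All repair loops terminate. With probability at least $1-3/T$,*
$$
|x_{t,i}^\top(v-V_L^{-1}c_{e^\star}-\theta)|\le2L\lambda w_{t,i}\qquad\text{for all }t,i.
$$

**Lemma 10 (One level).** *For $2\le j\le L$,*
$$
\mathbb En_j\le\frac18\sum_{i\ge j-1}\mathbb En_i+\frac{4Ad}D.
$$

**Lemma 11 (Master).** *Let $g_t(i)=(\mu_{t,i}+2\bar w_{t,i}-1)/4$. Then*
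$$
\mathbb E\sum_t\big(g_t(a_{t,e^\star})-g_t(A_t)\big)\le\frac2\eta\,\mathbb E\log\frac1{\pi_{e^\star}}+32\eta D_+T.
$$

**Lemma 12 (Widths).** *We have $\mathbb E\sum_tw_{t,A_t}\le4\sqrt{LdT\log T}$.*

### D.2 Proof of Theorem 2

If $\eta=1/(16D_+)$, then $Ad\log(4KT)\ge T/1024$, and the claim follows from $R_T\le T$. Assume that $\eta$ takes its other value.

Let $U=\sum_j2^{j-L}\mathbb En_j$. Multiply Lemma 10 by $2^{j-L}$ and sum over $j\ge2$. Since $\sum_{j\le i+1}2^{j-L}\le4\cdot2^{i-L}$ and $n_1\le N$, we get
$$
U\le2^{1-L}N+U/2+8Ad/D.
$$
Hence $\mathbb En_L\le U\le17Ad/D$, and so $\mathbb E\log(1/\pi_{e^\star})\le18(Ad/D)\log(4KT)$.

On the event of Lemma 9, the optimistic choice $a=a_{t,e^\star}$ satisfies $\max_i\mu_{t,i}\le\mu_{t,a}+2\bar w_{t,a}$. Off that event, its gap is at most $1$. Therefore
$$
\mathbb ER_T\le4\,\mathbb E\sum_t\big(g_t(a_{t,e^\star})-g_t(A_t)\big)+2\,\mathbb E\sum_t\bar w_{t,A_t}+3 .
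$$
By Lemmas 11 and 12, this is at most
$$
400\sqrt{AdT\log(4KT)}+16L\lambda\sqrt{LdT\log T}+3.
$$
Substituting $L$ and $\lambda$ proves the theorem. ∎

## E Proofs of the Upper Bound Lemmas

### E.1 Preliminaries

In Sections E.1–E.3, sums over rows include only live rounds. Let $\mathbb E_t$ condition on everything before the noise of round $t$, including $A_t$ and $\chi_t$.

**Splitting the noise.** Write the error of a row in a fold as
$$
z_t=\tilde y_t-\tilde x_t^\top\theta=m_t+\xi_t,
$$
where $m_t$ is the exposed part and $\xi_t$ is the hidden part. For a public row, set $m_t=\varepsilon_t/\sqrt d$ and $\xi_t=0$. For a private row with true mean $\mu$ and grid point $a$, set
$$
m_t=a-\mu+\mathbb E_\mu[\psi_a\mid S=S_t],\qquad\xi_t=\psi_a(Y_t)-\mathbb E_\mu[\psi_a\mid S=S_t].
$$
We claim that, in live rounds,
$$
(\mathbb E_tm_t)^2\le1/T,\qquad\operatorname{Var}_t(m_t)\le2A^2/D,\qquad\mathbb E_t\xi_t^2\le2A.\tag{E.1}
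$$

This is immediate for public rows. In a live private round, $|a-\mu|\le\epsilon:=4\sqrt{d\log T}\,T^{-1/3}$.

The function $\mu\mapsto\mathbb E_\mu\psi_a$ has value $0$ and derivative $1$ at $a$. Its second derivative is $\mathbb E_\mu[\psi_a(\varepsilon^2-1)]$, which is at most $2H$ in absolute value. Thus $|\mathbb E_tm_t|\le H\epsilon^2\le T^{-1/2}$.

For the variance, use the identity
$$
\|\mathbb E_\mu[\psi_a\mid S]\|_\mu^2=\max_{|g|\le H}\mathbb E_\mu\big[2g(S)\psi_a(Y)-g(S)^2\big].\tag{E.2}
$$
By (2.1), the right side is $6H^2$-Lipschitz in $\mu$. It is at most $A^2/D$ at $\mu=a$, and $6H^2\epsilon\le1/d\le A^2/D$.

Finally, (2.1) gives $\mathbb E_t\xi_t^2\le\mathbb E_\mu\psi_a^2\le A+2H^2\epsilon\le2A$. This proves (E.1).

**The effect of a repair.** Level $j$ has a *side* given by fold $j$ with sign $\varsigma=1$. If $j<L$, it has a second side given by fold $j+1$ with sign $\varsigma=-1$. For a side with statistics $V$ and $b$, put
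$$
y=\varsigma(b-V\theta)=\varsigma\Big(-\theta+\sum_t\tilde x_tz_t\Big).
$$
Then $\Delta_j=\sum_{\rm sides}V^{-1}(y-c_j)$. A repair that adds $h$ to $c_j$ therefore satisfies
$$
\sum_{\rm sides}h^\top V^{-1}(y-c_j)>2\lambda^2,\qquad\|h\|_{V^{-1}}\le\lambda\ \text{ on each side}.\tag{E.3}
$$

**The effect of a row.** For a vector $g$, let $u=\tilde x^\top V^{-1}g$ and $\rho=\|\tilde x\|^2_{V^{-1}}$. The Sherman–Morrison formula gives
$$
\|g+\tilde xz\|^2_{(V+\tilde x\tilde x^\top)^{-1}}-\|g\|^2_{V^{-1}}=\frac{-u^2+2uz+\rho z^2}{1+\rho}.\tag{E.4}
$$
Since $\rho\le1$, the rows of any one regression satisfy
$$
\tfrac12\sum\rho\le\sum\frac\rho{1+\rho}\le\log\det V\le d\log T.\tag{E.5}
$$

### E.2 Proof of Lemma 9

By (E.3), each repair lowers the potential $\sum_{\rm sides}\|y-c_j\|_{V^{-1}}^2$ by at least $2\lambda^2$. This argument applies in every round, so the loops terminate.

Now track this potential using only counted repairs and live rows. It starts at no more than $2$. Let $\bar z_t=\mathbb E_tz_t=\mathbb E_tm_t$. By (E.4), a row raises the term of its side by at most
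$$
\frac{-u^2/2+2\varsigma u(z_t-\bar z_t)}{1+\rho}+2\bar z_t^2+\frac\rho{1+\rho}z_t^2 .
$$
We bound the sums of these three terms in turn.

- The variable $z_t-\bar z_t$ is conditionally $H$-subGaussian. Hence the exponential of $1/(4H^2)$ times the sum of the first terms is a supermartingale. With probability at least $1-1/T$, that sum is at most $4H^2\log(2LT)$ for all sides of all levels.
- By (E.1), the second terms sum to at most $2$.
- With probability at least $1-1/T$, every row has $z_t^2\le CH^2\log T$. By (E.5), the third terms then sum to at most $CH^2d\log^2T$.

On these events, $\sum_jn_j\le CLH^2d\log^2T<N$.

The self-normalized bound [1, Theorem 2] states that, with probability at least $1-1/T$, we have $\|V_0^{-1}b_0-\theta\|_{V_0}\le1+\sqrt{\log\det V_0+2\log T}$ at all times. In that case every round is live.

Thus, with probability at least $1-3/T$, every repair is counted and $c_{e^\star}=c_L$ throughout. By (5.2),
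$$
v-V_L^{-1}c_L-\theta=\sum_{j=1}^L\Delta_j .
$$
The stopping conditions of the $L$ loops give the claim. ∎

### E.3 Proof of Lemma 10

Fix $j\ge2$ and write $n=n_j$. Let $h_1,\dots,h_n$ be the vectors added by the counted repairs of level $j$, and let $c$ be their running sum. A subscript $(l)$ denotes a value just before the $l$th of these repairs.

On each side, split $y=y^m+y^\xi$, where
$$
y^m=\varsigma\Big(-\theta+\sum_t\tilde x_tm_t\Big),\qquad y^\xi=\varsigma\sum_t\tilde x_t\xi_t.
$$
Define
$$
G^m=\sum_lh_l^\top V_{(l)}^{-1}\big(y^m_{(l)}-c_{(l)}/2\big),\qquad G^\xi=\sum_lh_l^\top V_{(l)}^{-1}\big(y^\xi_{(l)}-c_{(l)}/2\big).
$$
Summing (E.3) over the repairs gives
$$
2\lambda^2n\le\sum_{\rm sides}(G^m+G^\xi).\tag{E.6}
$$
We bound both terms on a fixed side.

**The exposed part.** Consider the potential $\|y^m-c/2\|_{V^{-1}}^2$, which starts at no more than $1$. Together, the repairs lower it by at least $G^m-n\lambda^2/4$. By (E.4), a row raises it in conditional expectation by at most
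$$
(\mathbb E_tm_t)^2+\frac\rho{1+\rho}\operatorname{Var}_t(m_t).
$$
The potential is nonnegative, so (E.1) and (E.5) yield
$$
\mathbb EG^m\le\frac{\lambda^2}4\mathbb En+\frac{4A^2d\log T}D.\tag{E.7}
$$

**The hidden part as a sum over rows.** For a row from round $t$, let
$$
C_t=\sum_{l\text{ after round }t}\tilde x_t^\top V_{(l)}^{-1}h_l.
$$
For $l\le l'$, the rows preceding both repairs have Gram matrix $V_{(l)}-I_d$. Expanding the square gives
$$
\sum_tC_t^2+\Big\|\sum_lV_{(l)}^{-1}h_l\Big\|^2=\sum_{l,l'}h_l^\top V_{(\max\{l,l'\})}^{-1}h_{l'}\le2\sum_lh_l^\top V_{(l)}^{-1}c_{(l)}+n\lambda^2 .
$$
Hence
$$
G^\xi\le\varsigma\sum_tC_t\xi_t-\frac14\sum_tC_t^2+\frac{n\lambda^2}4.
$$

Put $\omega_t=\xi_t^2+\mathbb E_t[\xi_t^2\mid S_t]$. Then $\omega_t\le5H^2$, and $\mathbb E_t\omega_t\le4A$ by (E.1). Define
$$
X=\sum_t\left(\frac{\varsigma C_t\xi_t}{8A}-\frac{C_t^2\omega_t}{128A^2}\right),\qquad X'=\sum_tC_t^2(\omega_t-\mathbb E_t\omega_t).
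$$
We obtain
$$
G^\xi\le\frac{n\lambda^2}4+8AX+\frac{X'}{16A}.\tag{E.8}
$$
The coefficients $C_t$ depend on the future, so neither $X$ nor $X'$ can be bounded directly as a martingale.

**Bounding $X$ by replay.** Let $\mathcal L$ be the list of counted repairs at levels $j-1,\dots,L$, each recorded with its level. Give every possible list $\ell$ the weight $\kappa_\ell=\frac12(4KTL)^{-|\ell|}$. These weights sum to at most one.

For a fixed list $\ell$, define the *replay* as the run of a modified learner against the same adversary, with the same underlying randomness. Levels below $j-1$ follow step 1 as usual. The other levels apply the repairs in $\ell$ without performing any test.

Let $X_\ell$ be the quantity $X$ computed in the replay. Here $h_1,h_2,\dots$ are the level-$j$ repairs in $\ell$, and all rows are included, whether live or not.

The modified learner never reads a private reward of a fold $j$ or higher. Indeed, its remaining tests use only folds $1,\dots,j-1$. The vector $v$ uses $b_1$, the offsets and the design matrices. The pilot and the master use only public rewards.

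Those private rewards therefore affect the replay only through their signals. We may generate the replay by drawing just $S_t$ in such rounds, and drawing the rewards from their conditional laws after the run ends. Given everything else, the $C_t$ are then fixed. The $\xi_t$ of our side are independent and centered, with variances $\mathbb E_t[\xi_t^2\mid S_t]$.

We use the inequality $e^{x-x^2/2}\le1+x+x^2/2$ for real $x$ (compare [4]). It holds because the derivative of $\log(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. For a centered random variable $Z$, it gives
$$
\mathbb E\exp\big(Z-Z^2/2-\mathbb EZ^2/2\big)\le1.
$$
Applying this to each $Z=\varsigma C_t\xi_t/(8A)$ shows that $\mathbb Ee^{X_\ell}\le1$.

On $\{\mathcal L=\ell\}$, the replay agrees with the true run through the menu of the round containing the last counted repair of level $j$. This is because all repairs of earlier rounds are counted. Hence $X=X_{\mathcal L}$, and
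$$
\mathbb E[\kappa_{\mathcal L}e^X]\le\sum_\ell\kappa_\ell\,\mathbb Ee^{X_\ell}\le1 .
$$
Jensen's inequality and the choice of $\lambda$ give
$$
8A\,\mathbb EX\le8A\,\mathbb E\log\frac1{\kappa_{\mathcal L}}\le\frac{\lambda^2}{16}\big(1+\mathbb E|\mathcal L|\big).\tag{E.9}
$$

**Bounding $X'$.** Return to the true run. Let $M$ be the running sum $\sum_t(\omega_t-\mathbb E_t\omega_t)\tilde x_t\tilde x_t^\top$. Let $Q=\|V^{-1/2}MV^{-1/2}\|_F^2$, and let $Q^*$ be its maximum over time. Expanding $C_t^2$ gives
$$
X'=\sum_{l,l'}h_l^\top V_{(l)}^{-1}M_{(\min\{l,l'\})}V_{(l')}^{-1}h_{l'}\le N^2\lambda^2\sqrt{Q^*},
$$
where we used (E.3) and the fact that $V$ increases.

For fixed $M$, increasing $V$ cannot increase $Q$. Only private rows change $M$, and they have $\rho\le dT^{-2/3}$ because every fold satisfies $V\succeq V_0/d$. Each round therefore raises $Q$ in conditional expectation by at most $25H^4d^2T^{-4/3}$.

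Put $q=25H^4d^2T^{-1/3}$. The value of $Q$ after round $t$, plus $q(1-t/T)$, is a nonnegative supermartingale starting at $q$. Ville's inequality gives $\mathbb P(Q^*\ge x)\le q/x$, so $\mathbb E\sqrt{Q^*}\le2\sqrt q$. Consequently,
$$
\mathbb EX'\le10H^2dN^2T^{-1/6}\lambda^2\le\lambda^2.\tag{E.10}
$$

**Combining the bounds.** Insert (E.7)–(E.10) into (E.6), which has at most two sides. This gives
$$
\lambda^2\mathbb En\le\frac{8A^2d\log T}D+\frac{\lambda^2}8\big(1+\mathbb E|\mathcal L|\big)+2\lambda^2 .
$$
Now use $|\mathcal L|=\sum_{i\ge j-1}n_i$, $\lambda^2\ge128A\log T$ and $Ad/D\ge1$. ∎

### E.4 Proof of Lemma 11

The function $g_t$ is linear in $\bar x_{t,i}$ and takes values in $[-1,1]$. Given $A_t$, the feedback $Z_t$ has mean $g_t(A_t)$ and $1$-subGaussian noise. The lifted features have rank at most $D_+$.

Under these conditions, for $\eta\le1/(16D_+)$ and arbitrary current weights, [10, Appendix E.4] proves two one-round inequalities. With expectations conditional on everything before $A_t$ is drawn, they are
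$$
\mathbb E\exp\big(\eta(g_t-\tilde g_t)(a_{t,e})\big)\le1\quad\text{for each }e,\qquad
\mathbb E\log\frac{P_{t+1}}{P_t}\le\eta\,\mathbb Eg_t(A_t)+32\eta^2D_+ .
$$
Here $P_t$ is the total weight, and the second bound includes the cost of mixing with $\nu_t$.

By the first inequality, $\sum_e\pi_e\exp(\eta\sum_t(g_t-\tilde g_t)(a_{t,e}))$ has mean at most one. Keeping only the term $e^\star$ and applying Jensen's inequality gives
$$
\eta\,\mathbb E\sum_t(g_t-\tilde g_t)(a_{t,e^\star})\le\mathbb E\log(1/\pi_{e^\star}).
$$

We also have $P_1\le1$ and $P_{T+1}\ge\pi_{e^\star}\exp(\eta\sum_t\tilde g_t(a_{t,e^\star}))$. The second inequality therefore gives
$$
\eta\,\mathbb E\sum_t\big(\tilde g_t(a_{t,e^\star})-g_t(A_t)\big)\le\mathbb E\log(1/\pi_{e^\star})+32\eta^2D_+T.
$$
Add the two bounds and divide by $\eta$. ∎

### E.5 Proof of Lemma 12

A round with $\|x_t\|_{V_0^{-1}}>T^{-1/3}$ is public. In such a round,
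$$
w_{t,A_t}\le\sqrt d\,\|x_t\|_{V_0^{-1}}\le\sqrt d\,T^{1/3}\|x_t\|^2_{V_0^{-1}}.
$$
By (E.5), these rounds contribute at most $2d^{3/2}T^{1/3}\log T\le\sqrt T$.

Every other round is private with conditional probability $1/2$. The expected contribution of these rounds is therefore twice that of the private rounds. A private row has $\rho=w_{t,A_t}^2$ in the fold that receives it. By (E.5) and Cauchy–Schwarz, the private rounds contribute at most $\sqrt{2LdT\log T}$. ∎

## F Duality and Examples

### F.1 Proof of Lemma 3

Fix $\mu$ and drop it from the notation. The operator $Pf=\mathbb E[f\mid Y]$ has adjoint $P^*\psi=\mathbb E[\psi\mid S]$. For any decoder and score,
$$
1=\langle\psi,\varepsilon-Pf\rangle+\langle P^*\psi,f\rangle\le\sqrt{\mathcal B(f)\mathcal C(\psi)}+\mathcal B(f)\mathcal C(\psi).
$$
This forces $\mathcal B(f)\mathcal C(\psi)\ge1/3$. Taking $\psi=\varepsilon$ gives $\Lambda\le3(1+\sqrt D)\le6\sqrt D$. Taking $f=0$ gives $\Lambda\ge1$.

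Now set $\rho=\Lambda/D$. Let $f$ minimize $\|\varepsilon-Pf\|^2+\rho\|f\|^2$, with minimum value $v\le1$, and put $g=\varepsilon-Pf$. The first-order condition is $P^*g=\rho f$, so
$$
\langle g,\varepsilon\rangle=\|g\|^2+\rho\|f\|^2=v.
$$
Also $1/\Lambda\le\mathcal B(f)\le v+\sqrt{v/\Lambda}$, which gives $v\ge1/(3\Lambda)$.

Hence $\psi=g/v$ is a score, with $\|\psi\|^2\le1/v$ and $\|P^*\psi\|^2\le\rho/v$. Its cost is at most $(3+\sqrt3)\Lambda\le5\Lambda$. ∎

### F.2 Proof of Theorem 4

Bounded functions are dense in $L^2$. Hence some $\mu$ has a bounded decoder of cost at most $2/\Lambda$, and Theorem 1 gives the lower bound. If $\Lambda<2$, use $f=0$ instead.

By Lemma 3 and density, every $a\in I$ has a bounded score of cost at most $6\Lambda$. By (2.1) and (E.2), a rescaling of this score has cost at most $7\Lambda$ at every mean near $a$. Since $I$ is compact, a single $H$ works for all means. Theorem 2 gives the upper bound.

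For a finite alphabet, every decoder satisfies $|f|\le\|f\|_\mu/\sqrt p$. The decoder above and the minimizer in Section F.1 both have norm at most $2\sqrt D$. The score $(\varepsilon-Pf)/v$ has $1/v\le18\sqrt D$. All the required fourth moments are therefore polynomial in $D/p$. ∎

### F.3 Proof of Corollary 5

In the first three cases below, we exhibit decoders and scores with matching costs and with fourth moments polynomial in $D$. Lemma 3 then determines $\Lambda$, and Theorems 1 and 2 apply for $T\ge d^C$. The last case has a binary alphabet and is covered by Theorem 4.

**Gaussian noise and erasures.** Let $\kappa=1/(1+\tau^2)$ or $\kappa=p$, respectively. In both cases $PP^*\varepsilon=\kappa\varepsilon$.

The score $\varepsilon$ has cost $1+\sqrt{\kappa D}$. If $\kappa D\ge1$, the decoder $P^*\varepsilon/\kappa$ has no bias and has cost $1/\sqrt{\kappa D}$. Otherwise use $f=0$. Thus $\Lambda\asymp1+\sqrt{\kappa D}$.

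**Unbiased rounding.** The decoder $S-\mu$ has no bias and has norm at most $\sqrt2$. Together with the score $\varepsilon$, it gives $\Lambda\asymp\sqrt D$.

**Deterministic channels.** Let $\iota_\mu=\mathbb E_\mu\operatorname{Var}_\mu(Y\mid S)$. The decoder $\mathbb E_\mu[\varepsilon\mid S]$ has cost at most $\iota_\mu+D^{-1/2}$.

If $\iota_\mu\ge D^{-1/2}$, use the score $(\varepsilon-\mathbb E_\mu[\varepsilon\mid S])/\iota_\mu$. Its conditional mean given $S$ is zero, so its cost is $1/\iota_\mu$. Otherwise use the score $\varepsilon$. This proves the stated formula.

For the sign, $\iota\asymp1$. For rounding down, $\iota\le h^2/4$. On every cell that meets $[\mu-1,\mu+1]$, the Gaussian density varies by a bounded factor, so also $\iota\ge ch^2$.

**The noisy sign.** Let $m(\mu)=\mathbb E_\mu S=2\Phi(\mu/\sqrt{1+\tau^2})-1$, where $\Phi$ is the standard normal distribution function. Write
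$$
\mathbb E[S\mid Y]=2\Phi(Y/\tau)-1=m(\mu)+m'(\mu)\,\varepsilon+R,
$$
where $R$ is orthogonal to $1$ and $\varepsilon$. For $\tau\ge1$ and $\mu\in I$, we have $m'(\mu)\asymp1/\tau$ and $\operatorname{Var}_\mu(S)\asymp1$.

The function $2\Phi(y/\tau)-1$ differs from a linear function by at most $C|y|^3/\tau^3$, so $\|R\|_\mu\le C\tau^{-3}$. In the other direction,
$$
\sqrt6\,\|R\|_\mu\ge|\mathbb E_\mu[R\,(\varepsilon^3-3\varepsilon)]|=|m'''(\mu)|\ge c\tau^{-3}.
$$

Centering a decoder cannot increase its cost. Every centered decoder has the form $f=t\,(S-m(\mu))/m'(\mu)$ for some real $t$, and
$$
\mathcal B_\mu(f)\asymp(1-t)^2+t^2\tau^{-4}+|t|\,\tau/\sqrt D .
$$
Minimizing over $t$ gives $\Lambda\asymp1+\min\{\tau^4,\sqrt D/\tau\}$, which is the last row of Table 1. ∎
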